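# The Tikhonov Regularization for Separately Hemicontinuous $P_0$ Mappings on Product Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set-valued variational inequalities on a finite product of closed convex sets in reflexive Banach spaces. The values of the mapping are products of nonempty bounded closed convex sets, and the mapping is only assumed upper hemicontinuous in each block of variables separately. Brouwer's theorem fails for such mappings. We prove by a counting argument that, on a bounded product, uniqueness of solutions on all closed convex product subsets nevertheless implies existence. It follows that the Tikhonov regularized problems are uniquely solvable on all such subsets and for all constant terms if and only if the mapping is a $P_0$ mapping. This extends the Minty–Browder surjectivity theorem from monotone to $P_0$ mappings. On bounded products, or under a coercivity condition, we also solve the unregularized problem for column sufficient mappings and for finite-dimensional semialgebraic $P_0$ mappings.

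## 1. Introduction

Let $K=K_1\times\cdots\times K_m$, where $K_i$ is a nonempty closed convex subset of a real reflexive Banach space $X_i$. Let $F(x)=F_1(x)\times\cdots\times F_m(x)$, where $F_i(x)\subset X_i^*$. We consider the problem GVIP$(F,K)$ of finding $x\in K$ and $x^*\in F(x)$ with

$$\langle x^*,y-x\rangle\ge 0,\quad\forall y\in K,\tag{1.1}$$

and we write SOL$(F,K)$ for the set of such points $x$. Complementarity problems, box constrained problems and convex Nash games have this form. The Tikhonov regularization replaces $F$ by $F+\varepsilon J$, where $J$ is the duality mapping (the identity in Hilbert spaces).

He [1] separated the existence theory for (1.1) in $\mathbb R^n$ into a coercivity condition and the *variational inequality property*, that is, solvability on bounded closed convex subsets. In his examples of this property, the mapping is upper semicontinuous, or upper hemicontinuous and quasimonotone, or a sum of an upper semicontinuous and a monotone upper hemicontinuous mapping. A similar division appears in the two classical theorems on the regularized problem.

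**Theorem 1.1.** *Let $F$ be single valued. Then GVIP$(F+\varepsilon J,K)$ has exactly one solution for each $\varepsilon>0$ in either of the following cases:*

(i) *$F$ is monotone and hemicontinuous* [2–4];

(ii) *the spaces are Euclidean and $F$ is a continuous $P_0$ mapping* [5, Section 3.5].

Part (ii) grew out of [6–9] and rests on fixed point or degree theory. Upper semicontinuous set-valued mappings on products are treated in [10]. Hemicontinuous mappings on products are treated in [11] under weighted monotonicity assumptions.

This paper asks whether the $P_0$ theory needs joint continuity at all. A hemicontinuous monotone mapping on $\mathbb R^n$ is automatically continuous, but a hemicontinuous $P_0$ mapping is not. Its approximate solutions can converge to a point that is not a solution (Example 4.3). Thus one cannot argue by approximation and passage to the limit.

We show that joint continuity is unnecessary. Suppose that each $F_i$ has nonempty bounded closed convex values and is upper hemicontinuous in each block separately.

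* If $K$ is bounded and no closed convex product subset of $K$ carries two solutions, then (1.1) has a solution (Theorem 3.4).
* The regularized problems are uniquely solvable, for all constant terms and all closed convex product subsets, exactly when $F$ is a $P_0$ mapping (Theorem 4.1). This contains both parts of Theorem 1.1.
* If $K$ is bounded, then (1.1) is solvable when $F$ is column sufficient, and also when $F$ is a finite-dimensional semialgebraic $P_0$ mapping (Theorems 4.4 and 4.5). Corollary 4.6 replaces boundedness by the coercivity condition of [1], taken in the maximum norm.

To our knowledge these results are new even for single-valued mappings on a cube in $\mathbb R^3$. We do not settle the unregularized problem for arbitrary separately hemicontinuous $P_0$ mappings.

The main step labels the solutions of lower-dimensional problems by sign vectors and counts the labels. Such labels come from the work of Stickney and Watson [12] on $P$-matrix linear complementarity problems. Their injectivity is the basic property of the unique sink orientations of Szabó and Welzl [13]. Our count is akin to the fact that a periodic cube packing with one cube missing can be completed [14]. Here it takes the place of Brouwer's theorem.

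## 2. Preliminaries

We assume that $X_i$ and $X_i^*$ are locally uniformly convex. This holds in Hilbert spaces and can always be arranged by renorming [15]. The duality mapping $J_i:X_i\to X_i^*$ is then single valued, continuous and strictly monotone, with $\langle J_it,t\rangle=\|t\|^2=\|J_it\|^2$. Put $X=\prod X_i$ and $Jx=(J_1x_1,\dots,J_mx_m)$.

Throughout, $F(x)=\prod F_i(x)$, and each $F_i(x)$ is nonempty, bounded, closed and convex. A *product set* is a set $D=\prod D_i$ with every $D_i\subset X_i$ nonempty, closed and convex.

For $C\subset K_i$, call $x\in K$ *$i$-stable on $C$* if $x_i\in C$ and some $x_i^*\in F_i(x)$ satisfies $\langle x_i^*,t-x_i\rangle\ge0$ for all $t\in C$. We call $x_i^*$ a *witness*. For a product set $D\subset K$, we have $x\in\mathrm{SOL}(F,D)$ if and only if $x$ is $i$-stable on $D_i$ for every $i$. If $x$ and $y$ are $i$-stable on the same set, their witnesses satisfy

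$$\langle x_i^*-y_i^*,x_i-y_i\rangle\le0.\tag{2.1}$$

**Definition 2.1.** For $x,y\in K$, $x^*\in F(x)$ and $y^*\in F(y)$, write $p_i=\langle x_i^*-y_i^*,x_i-y_i\rangle$. The conditions (i)–(iv) below are required for all such choices. The mapping $F$ is called

(i) monotone if $\sum p_i\ge0$;

(ii) a $P$ mapping if $x\ne y$ implies that $p_i>0$ for some $i$;

(iii) column sufficient if $p_i\le0$ for all $i$ implies that $p_i=0$ for all $i$;

(iv) a $P_0$ mapping if $x\ne y$ implies that $x_i\ne y_i$ and $p_i\ge0$ for some $i$;

(v) separately upper hemicontinuous if, for every $i$ and $v\in X_i$, the function $x\mapsto\max_{\xi\in F_i(x)}\langle\xi,v\rangle$ is upper semicontinuous on each segment of $K$ along which only one block varies.

The name in (iii) is taken from the matrix case [16]. Each of (i) and (ii) implies (iii), and (iii) implies (iv). For a single-valued mapping with scalar blocks, (v) is continuity in each variable separately.

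Let $H$ be a set-valued mapping from a convex set $C\subset X_i$ into $X_i^*$. A point $c\in C$ is a *Minty point* of $H$ if $\langle\xi,t-c\rangle\ge0$ for all $t\in C$ and $\xi\in H(t)$. The following standard lemma needs no continuity.

**Lemma 2.2.** *Let $C$ be nonempty, bounded, closed and convex, and let $H$ have nonempty values. Suppose that*

$$\langle\xi,t'-t\rangle>0\ \Longrightarrow\ \langle\xi',t'-t\rangle>0\qquad(\xi\in H(t),\ \xi'\in H(t')),\tag{2.2}$$

*as is the case when $H$ is monotone. Then $H$ has a Minty point.*

*Proof.* The sets $G(t)=\{c\in C:\langle\xi,t-c\rangle\ge0\ \forall\xi\in H(t)\}$ are weakly compact. Suppose that a convex combination $c=\sum\lambda_kt_k$ lies in no $G(t_k)$, and take $\eta\in H(c)$. By (2.2), $\langle\eta,c-t_k\rangle>0$ for every $k$. Summing with the weights $\lambda_k$ gives $0>0$. Hence $G$ is a KKM mapping, and $\bigcap_tG(t)\ne\emptyset$ by Fan's lemma [17]. □

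## 3. Existence of Solutions and the Uniqueness Condition

Consider the following condition.

(U) For every product set $D\subset K$, GVIP$(F,D)$ has at most one solution.

By (2.1), every $P$ mapping satisfies (U). Without an assumption of this kind, even continuity on all segments does not give existence.

*Example 3.1.* Define $g:[0,1]^2\to[0,1]$ by

$$g(a,b)=\frac{(a^2-b)^2}{a^4+b^2},\qquad g(0,0)=1.\tag{3.1}$$

This function is continuous on every segment. Let $K=[0,1]^3$, $\varphi(x)=(x_3,x_1^2,g(x_1,x_2))$ and $F(x)=x-\varphi(x)$. A solution of (1.1) is a fixed point of $\varphi$, so it satisfies $x_1=g(x_1,x_1^2)$. The right side equals $1$ if $x_1=0$ and equals $0$ otherwise. Thus there is no solution.

We first treat scalar blocks, where only signs matter. Let $B=\prod[a_i,b_i]\subset\mathbb R^m$ and $s:B\to\{-1,0,1\}^m$. Boxes are compact and may have degenerate sides. In the next two statements, solutions and stability refer to the mapping $s$.

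**Lemma 3.2.** *Suppose that every box in $B$ carries at most one solution. Let $y\in B$, and let $M\subset\{1,\dots,m\}$ be nonempty. Assume that*

(i) *$y_i<b_i$ and $s_i(y)\ge0$ for $i\in M$, and $y$ is $i$-stable on $[a_i,b_i]$ for $i\notin M$;*

(ii) *for every proper subset $S$ of $M$, there is a solution $z^S$ on the box*
$$B_S=\{x\in B:x_i=y_i\text{ for all }i\in M\setminus S\}.$$

*Then $s_i(z^{M\setminus\{i\}})\ge0$ for some $i\in M$.*

*Proof.* For $i\in M$, put $I_i(1)=[y_i,b_i]$ and $I_i(-1)=[a_i,y_i]$. For each proper subset $S$ of $M$, define a label $\sigma(S)\in\{-1,1\}^M$ by

$$\sigma_i(S)=1\iff\begin{cases}z_i^S>y_i,& \text{if } i\in S,\\ s_i(z^S)\ge0,& \text{if } i\in M\setminus S.\end{cases}\tag{3.2}$$

In all cases $z^S$ is $i$-stable on $I_i(\sigma_i(S))$. Moreover, for proper subsets $S,T$,

$$i\in S\setminus T\ \text{ and }\ z^S=z^T\quad\Longrightarrow\quad\sigma_i(S)=-1,\ \ \sigma_i(T)=1.\tag{3.3}$$

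Indeed, the common point $z$ has $z_i=y_i$ because $i\notin T$. It is $i$-stable on $[a_i,b_i]$ because $i\in S$. Since $y_i<b_i$, this forces $s_i(z)\ge0$.

*The labels are distinct.* If $\sigma(S)=\sigma(T)$, then $z^S$ and $z^T$ are solutions on the box with sides $I_i(\sigma_i(S))$ for $i\in M$ and $[a_i,b_i]$ for $i\notin M$. Hence $z^S=z^T$, and (3.3) gives $S=T$.

*If $i\in M\setminus T$ and $S=T\cup\{i\}\ne M$, then $\sigma_i(S)=-\sigma_i(T)$.* Otherwise $z^S$ and $z^T$ are solutions on the box obtained from $B_S$ by replacing its $i$th side with $I_i(\sigma_i(S))$. They then coincide, which contradicts (3.3).

There are $2^{|M|}-1$ distinct labels, so exactly one vector $\tau\in\{-1,1\}^M$ is not a label. Fix $i\in M$. The sum of all vectors in $\{-1,1\}^M$ is zero, and therefore $\sum_S\sigma_i(S)=-\tau_i$. On the other hand, the proper subsets other than $M\setminus\{i\}$ split into pairs $T$, $T\cup\{i\}$, whose contributions cancel. Thus

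$$\sigma_i(M\setminus\{i\})=-\tau_i,\quad\forall i\in M.\tag{3.4}$$

By (i), $y$ is a solution on $B_\emptyset$. Hence $z^\emptyset=y$ and $\sigma(\emptyset)=(1,\dots,1)$. Since $\tau$ is not a label, $\tau_i=-1$ for some $i$. For this index, (3.4) gives the conclusion. □

**Proposition 3.3.** *Suppose that every box in $B$ carries at most one solution. Suppose also that the sets $\{s_i=1\}$ and $\{s_i=-1\}$ are relatively open on every segment of $B$ parallel to a coordinate axis. Then there is a solution on $B$.*

*Proof.* We use induction on the dimension of $B$, the case of a point being trivial. Assume that every box of smaller dimension in $B$ carries a solution, but that $B$ does not.

*Step 1: a threshold in each coordinate.* Let $a_i<b_i$. For $t\in[a_i,b_i]$, let $z(i,t)$ be the solution on $\{x\in B:x_i=t\}$, and put $h_i(t)=s_i(z(i,t))$. We have $h_i(t)\ne0$, since otherwise $z(i,t)$ would be a solution on $B$.

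If $t<t'$, $h_i(t)=1$ and $h_i(t')=-1$, then $z(i,t)$ and $z(i,t')$ are two solutions on $\{x\in B:t\le x_i\le t'\}$. This is excluded, so $h_i$ is nondecreasing. Consequently there is $c_i\in[a_i,b_i]$ such that

$$h_i(t)=-1\ \text{ for }t<c_i,\qquad h_i(t)=1\ \text{ for }t>c_i.\tag{3.5}$$

If $a_i=b_i$, put $c_i=a_i$.

*Step 2: moving away from $c$.* Start with $y=c$ and $M=\emptyset$. Suppose that, for some $i\notin M$, the current point $y$ is not $i$-stable on $[a_i,b_i]$. Then $s_i(y)\ne0$, and $y_i$ can be moved within $[a_i,b_i]$ in the direction $-s_i(y)$. Move it by a positive amount so small that none of the nonzero signs $s_j(y)$, $j\in M\cup\{i\}$, changes. This is possible because only one coordinate varies. Add $i$ to $M$ and repeat.

Each coordinate moves at most once, so the process stops. The final point $y$ is $i$-stable on $[a_i,b_i]$ for every $i\notin M$, and

$$s_i(y)(c_i-y_i)>0,\quad\forall i\in M.\tag{3.6}$$

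The set $M$ is nonempty because $c$ is not a solution.

*Step 3: the contradiction.* Replacing $(x_i,s_i)$ by $(-x_i,-s_i)$ where necessary, we may assume that $y_i<c_i$ and $s_i(y)=1$ for all $i\in M$. Then assumption (i) of Lemma 3.2 holds, and assumption (ii) holds by induction. For every $i\in M$ we have $z^{M\setminus\{i\}}=z(i,y_i)$, and hence $s_i(z^{M\setminus\{i\}})=-1$ by (3.5). This contradicts Lemma 3.2. □

**Theorem 3.4.** *Let $K$ be a bounded product set, and let $F$ be separately upper hemicontinuous. If (U) holds, then GVIP$(F,K)$ has exactly one solution.*

*Proof.* We use induction on the number of factors $K_i$ that are not segments, counting points as segments.

Suppose first that all factors are segments. Discard those that are points, and parametrize the others by $[0,1]$, with direction vectors $d_i$. Put $s_i(x)=1$ if the compact interval $\langle F_i(x),d_i\rangle$ lies in $(0,\infty)$. Put $s_i(x)=-1$ if it lies in $(-\infty,0)$, and $s_i(x)=0$ if it contains $0$. Then $F$ and $s$ have the same solutions on every box. Definition 2.1(v), with $v=\pm d_i$, gives the openness required in Proposition 3.3. Thus a solution exists.

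Now suppose that some factor, say $K_1$, is not a segment. Write $K'=K_2\times\cdots\times K_m$. By induction, for each $t\in K_1$ there is a unique solution $z(t)$ on $\{t\}\times K'$. Put $H(t)=F_1(z(t))$. For every nonempty closed convex $C\subset K_1$,

$$\mathrm{SOL}(F,C\times K')=\{z(t):t\in\mathrm{SOL}(H,C)\}.\tag{3.7}$$

By induction again, GVIP$(H,C)$ has exactly one solution whenever $C$ is a segment. For $t\ne t'$, uniqueness on $[t,t']$ implies that

$$\langle\xi,t'-t\rangle\ge0\ \Longrightarrow\ \langle\xi',t'-t\rangle>0\qquad(\xi\in H(t),\ \xi'\in H(t')).\tag{3.8}$$

Lemma 2.2 therefore gives a Minty point $c$ of $H$ on $K_1$.

Fix $w\in K_1$, and let $t$ solve GVIP$(H,[c,w])$. Suppose that $t\ne c$, and put $t'=(t+c)/2$. Some $\xi\in H(t)$ satisfies $\langle\xi,t'-t\rangle\ge0$. By (3.8), every $\xi'\in H(t')$ satisfies
$$\langle\xi',t'-c\rangle=-\langle\xi',t'-t\rangle<0.$$
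This contradicts the choice of $c$. Hence $t=c$, and so

$$\max_{\xi\in H(c)}\langle\xi,w-c\rangle\ge0,\quad\forall w\in K_1.$$

Since $H(c)$ is weakly compact and convex, the minimax theorem provides one $\xi$ that serves for all $w$. By (3.7), $z(c)\in\mathrm{SOL}(F,K)$. □

A *regularizer* for the $i$th block is a single-valued, continuous, strictly monotone mapping $R_i:K_i\to X_i^*$.

**Corollary 3.5.** *Let $K$ be a bounded product set, and let $F$ be a separately upper hemicontinuous $P_0$ mapping. Let $R(x)=(R_1(x_1),\dots,R_m(x_m))$, where each $R_i$ is a regularizer. Then GVIP$(F+R,K)$ has exactly one solution.*

*Proof.* The sum $F+R$ is a separately upper hemicontinuous $P$ mapping, so Theorem 3.4 applies. □

**Corollary 3.6.** *Consider a game with nonempty bounded closed convex strategy sets $K_i$. Suppose that each cost $f_i$ is convex and continuous in $x_i\in X_i$, and continuous on segments in the strategy set of each single rival. If no restriction of the game to a product set has two Nash equilibria, then the game has a Nash equilibrium.*

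*Proof.* Let $F_i(x)$ be the subdifferential of $f_i(\cdot,x_{-i})$ at $x_i$. The equilibria on a product set $D$ are the points of SOL$(F,D)$. Furthermore,

$$\max_{\xi\in F_i(x)}\langle\xi,v\rangle=\inf_{\lambda>0}\frac{f_i(x_i+\lambda v,x_{-i})-f_i(x)}{\lambda}.$$

On a segment along which one block varies, this is an infimum of continuous functions. Thus $F$ is separately upper hemicontinuous, and Theorem 3.4 applies. □

*Remark 3.7.* Discontinuous mappings covered by Theorem 3.4 can couple every variable to every other. On $[-1,1]^3$, let

$$F(x)=(3x_1+x_2x_3,\ 3x_2+x_1x_3,\ 3x_3+\gamma(x)),\qquad\gamma(x)=\frac{x_1x_2}{x_1^2+x_2^2},$$

with $\gamma=0$ when $x_1=x_2=0$. This mapping is separately continuous but not continuous.

To see that it is a $P$ mapping, suppose that all $p_i\le0$, and put $d=\max(|x_1-y_1|,|x_2-y_2|)$. If $d>0$, let $r$ be the larger of the Euclidean norms of $(x_1,x_2)$ and $(y_1,y_2)$. Then $|\gamma(x)-\gamma(y)|\le3d/r$, so $p_3\le0$ gives $r|x_3-y_3|\le d$. The index attaining $d$ now gives $3d\le d+r|x_3-y_3|\le2d$, which is impossible. Hence $d=0$, and then $x=y$.

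## 4. The Tikhonov Regularization

The next theorem requires neither boundedness of $K$ nor a coercivity condition.

**Theorem 4.1.** *Let $K$ be a product set, and let $F$ be separately upper hemicontinuous. The following statements are equivalent:*

(i) *$F$ is a $P_0$ mapping;*

(ii) *for every $\varepsilon>0$, every $q\in X^*$ and every product set $D\subset K$, GVIP$(F+\varepsilon J-q,D)$ has exactly one solution.*

*In particular, if $K=X$ and (i) holds, then $F+\varepsilon J$ maps $X$ onto $X^*$ and has a single-valued inverse.*

*Proof.* (i)⇒(ii). We may take $q=0$ and $D=K$. Uniqueness holds because $F+\varepsilon J$ is a $P$ mapping. We prove existence by induction on the number of unbounded factors. If there are none, Corollary 3.5 applies.

Let $K_1$ be unbounded, and put $K'=K_2\times\cdots\times K_m$. For $t\in K_1$, let $z(t)$ solve GVIP$(F+\varepsilon J,\{t\}\times K')$, and put $H(t)=F_1(z(t))$.

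We claim that $H$ is monotone. Take $t\ne t'$, $\xi\in H(t)$ and $\xi'\in H(t')$, and write $x=z(t)$, $y=z(t')$. Choose $x^*\in F(x)$ and $y^*\in F(y)$ with first components $\xi$ and $\xi'$, such that $x_j^*+\varepsilon J_jx_j$ and $y_j^*+\varepsilon J_jy_j$ are witnesses for $j\ge2$. If $j\ge2$ and $x_j\ne y_j$, then (2.1) gives

$$p_j\le-\varepsilon\langle J_jx_j-J_jy_j,x_j-y_j\rangle<0.$$

The $P_0$ property therefore forces $p_1\ge0$, which proves the claim.

Fix $t_0\in K_1$ and $\xi_0\in H(t_0)$. For $\rho>\|t_0\|$, the induction hypothesis gives a solution $z(t)$ on $\{w\in K_1:\|w\|\le\rho\}\times K'$. Thus $\langle\xi+\varepsilon J_1t,t_0-t\rangle\ge0$ for some $\xi\in H(t)$. By monotonicity,

$$\varepsilon\|t\|^2\le\varepsilon\|t\|\|t_0\|+\|\xi_0\|\|t-t_0\|.\tag{4.1}$$

This bounds $\|t\|$ independently of $\rho$. For large $\rho$ we have $\|t\|<\rho$, and then $z(t)$ is $1$-stable on all of $K_1$ by convexity. Hence $z(t)$ is a solution on $K$.

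(ii)⇒(i). If (i) fails, there are $x\ne y$, $x^*\in F(x)$ and $y^*\in F(y)$ such that $p_i<0$ whenever $x_i\ne y_i$. For small $\varepsilon>0$, the vectors $u=x^*+\varepsilon Jx$ and $v=y^*+\varepsilon Jy$ satisfy $\langle v_i-u_i,x_i-y_i\rangle\ge0$ for all $i$. With $q=u$ and $D=\prod[x_i,y_i]$, both $x$ and $y$ are solutions. □

*Remark 4.2.* Two natural weakenings of the assumptions fail already for $K=\mathbb R\times\mathbb R$.

(i) Continuity of each $F_i$ in its own variable is not enough. Let $\theta(t)=1$ for $t>0$ and $\theta(t)=-1$ for $t\le0$. Then $F(x)=(x_2,-\theta(x_1))$ is a $P_0$ mapping. The equation $F(x)+\varepsilon x=0$ would give $\varepsilon^2x_1=-\theta(x_1)$, which is impossible.

(ii) The product form of the values cannot be dropped, even under upper semicontinuity on all lines. Put $\psi(x)=(x_1,x_2^3)$. Let $F(x)=\psi(x)/\|\psi(x)\|$ for $x\ne0$, and let $F(0)=\{\xi:|\xi_1|+|\xi_2|\le1\}$. The limits of $F$ at the origin along rays are $(\pm1,0)$ and $(0,\pm1)$, so $F$ is upper semicontinuous on every line.

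The set $F(x)$ lies in the subdifferential of the Euclidean norm at $\psi(x)$. This subdifferential is monotone and $\psi$ is strictly increasing in each coordinate, so $F$ is column sufficient. However, $\|F(x)+\varepsilon x\|>1$ for $x\ne0$. Hence $(2/3,2/3)$ is not in the range of $F+\varepsilon J$.

For upper semicontinuous mappings in $\mathbb R^n$, cluster points of regularized solutions solve the original problem [1, Theorem 4.5]. This conclusion does not extend to our setting.

*Example 4.3.* With $g$ as in (3.1), define on $K=[0,1]^3$

$$F(x)=\big(x_1-1,\ x_2-(1-x_1)^2,\ x_3-g(1-x_1,x_2)\big).$$

This mapping is continuous on all segments. It is a $P$ mapping, since $p_i=(x_i-y_i)^2$ at the first index where $x$ and $y$ differ. The solution of (1.1) is $(1,0,1)$. The regularized solution is

$$\frac1{1+\varepsilon}\left(1,\ \frac{\varepsilon^2}{(1+\varepsilon)^2},\ \frac{\varepsilon^2}{1+(1+\varepsilon)^2}\right),$$

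which tends to $(1,0,0)$ as $\varepsilon\to0+$.

The regularization can still be removed in other ways. The first is to center it at a Minty point, one block at a time.

**Theorem 4.4.** *Let $K$ be a bounded product set, and let $F$ be separately upper hemicontinuous and column sufficient. Then the following statements hold.*

(i) *GVIP$(F,K)$ has a solution.*

(ii) *For each $i$, the projection $C_i$ of SOL$(F,K)$ on $X_i$ is closed and convex.*

(iii) *If $\varepsilon J_i$ is added to the $i$th block only, the resulting problem has a solution $x(\varepsilon)$ for every $\varepsilon>0$. For any choice of these solutions, $x_i(\varepsilon)$ converges strongly, as $\varepsilon\to0+$, to the element of least norm of $C_i$.*

*Proof.* (i) We prove the following statement by induction on $k=0,\dots,m$.

$(S_k)$ For all regularizers $R_{k+1},\dots,R_m$, the problem for $F+(0,\dots,0,R_{k+1},\dots,R_m)$ has a solution on every product set $D\subset K$.

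Statement $(S_0)$ is Corollary 3.5. Assume $(S_{k-1})$, and fix $D$ and $G=F+(0,\dots,0,R_{k+1},\dots,R_m)$.

The mapping $G$ is column sufficient. Indeed, if all its numbers $p_j$ are nonpositive, then so are those of $F$. The latter therefore vanish, and by monotonicity of the $R_j$ so do those of $G$.

For $t\in D_k$, put

$$Z(t)=\mathrm{SOL}(G,\{x\in D:x_k=t\}),\qquad H(t)=\bigcup_{z\in Z(t)}F_k(z).$$

A regularizer in the $k$th block has no effect when that block is fixed, so $Z(t)\ne\emptyset$ by $(S_{k-1})$. For two points of the sets $Z(t)$ and $Z(t')$, (2.1) gives $p_j\le0$ for $G$ and all $j\ne k$. Column sufficiency then excludes $p_k<0$. Thus $H$ is monotone, and it has a Minty point by Lemma 2.2.

Let $c$ be any Minty point of $H$. Apply $(S_{k-1})$ with $R_k(t)=J_k(t-c)$, and let $z$ be a solution. Then $z\in Z(z_k)$, and some $\xi\in F_k(z)\subset H(z_k)$ satisfies $\langle\xi+J_k(z_k-c),c-z_k\rangle\ge0$. Hence

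$$\|z_k-c\|^2\le\langle\xi,c-z_k\rangle\le0.\tag{4.2}$$

So $z_k=c$ and $R_k(z_k)=0$, which gives $z\in\mathrm{SOL}(G,D)$. This proves $(S_k)$, and $(S_m)$ yields (i).

(ii) Relabel the blocks so that $i=m$, and take $k=m$ and $D=K$ above. We have shown that every Minty point of $H$ belongs to $C_m$. Conversely, each point of $C_m$ solves GVIP$(H,K_m)$ and is a Minty point by monotonicity. Thus $C_m$ is the set of Minty points of $H$, which is closed and convex.

(iii) Solutions exist by $(S_{m-1})$. Put $t_\varepsilon=x_m(\varepsilon)$. There is $\xi_\varepsilon\in H(t_\varepsilon)$ with

$$\langle\xi_\varepsilon+\varepsilon J_mt_\varepsilon,t-t_\varepsilon\rangle\ge0,\quad\forall t\in K_m.\tag{4.3}$$

Let $c$ be the element of least norm of $C_m$. Since $c$ is a Minty point, (4.3) with $t=c$ gives $\|t_\varepsilon\|\le\|c\|$. For $t\in K_m$ and $\xi\in H(t)$, monotonicity and (4.3) give

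$$\langle\xi,t-t_\varepsilon\rangle\ge-\varepsilon\langle J_mt_\varepsilon,t-t_\varepsilon\rangle\longrightarrow0.$$

Every weak cluster point of $t_\varepsilon$ is therefore a Minty point of norm at most $\|c\|$, and so equals $c$. It follows that $t_\varepsilon\to c$ weakly and $\|t_\varepsilon\|\to\|c\|$. Local uniform convexity gives strong convergence. □

The second way is to count again. We use the Euler characteristic $\chi$ of semialgebraic sets [18, Chapter 4]. It is additive on disjoint unions and multiplicative on products. It equals $1$ on a point and $0$ on the empty set. It is invariant under semialgebraic bijections, whether or not they are continuous.

**Theorem 4.5.** *Let $X_i=\mathbb R^{n_i}$ with the Euclidean norm, and let $K$ be a bounded product set. Let $F$ be a separately upper hemicontinuous $P_0$ mapping with semialgebraic graph. Then $\chi(\mathrm{SOL}(F,K))=1$. In particular, GVIP$(F,K)$ has a solution.*

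*Proof.* For $S\subset\{1,\dots,m\}$, put

$$\Gamma_S=\{(x,u):x\in\mathrm{SOL}(F-u,K),\ u_i\ne0\text{ for all }i\in S\},$$

$$W_S=\prod_{i\in S}(\mathbb R^{n_i}\setminus\{0\})\times\prod_{i\notin S}\mathbb R^{n_i}.$$

These sets are semialgebraic by the Tarski–Seidenberg theorem. Choose $\rho$ with $\|t\|<\rho$ for all $t\in K_i$ and all $i$. For $w\in W_S$, define regularizers by

$$R_i^w(t)=\|w_i\|t-\rho w_i\quad(i\in S),\qquad R_i^w(t)=t-w_i\quad(i\notin S).$$

For fixed $t\in K_i$, the map $w_i\mapsto\rho w_i-\|w_i\|t$ fixes the origin and is a bijection of $\mathbb R^{n_i}$, by the contraction principle. Hence each $(x,u)\in\Gamma_S$ determines exactly one $w\in W_S$ with $u=-R^w(x)$.

This defines a semialgebraic map $\Gamma_S\to W_S$. Its fiber over $w$ consists of the pairs $(x,-R^w(x))$ with $x\in\mathrm{SOL}(F+R^w,K)$. By Corollary 3.5, the map is a bijection. Thus $\chi(\Gamma_S)=\chi(W_S)$.

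Now $\mathrm{SOL}(F,K)\times\{0\}=\Gamma_\emptyset\setminus\bigcup_i\Gamma_{\{i\}}$. Inclusion and exclusion gives

$$\chi(\mathrm{SOL}(F,K))=\sum_S(-1)^{|S|}\chi(W_S)=\prod_{i=1}^m\big(\chi(\mathbb R^{n_i})-\chi(\mathbb R^{n_i}\setminus\{0\})\big)=1.\qquad\square$$

For unbounded $K$, we use the coercivity condition of [1] in the norm $\|x\|_\infty=\max_i\|x_i\|$, whose balls are product sets.

(A) There is $r>0$ such that each $x\in K$ with $\|x\|_\infty>r$ admits $y\in K$ with $\|y\|_\infty<\|x\|_\infty$ and $\langle x^*,x-y\rangle\ge0$ for all $x^*\in F(x)$.

**Corollary 4.6.** *Statement (i) of Theorem 4.4 and the existence statement of Theorem 4.5 remain true if boundedness of $K$ is replaced by (A).*

*Proof.* We follow the truncation argument of [1, Theorem 3.8]. Take $\rho>r$ such that $D=\{x\in K:\|x\|_\infty\le\rho\}$ is nonempty. The relevant theorem gives $x\in D$ and $x^*\in F(x)$ that solve the problem on $D$.

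There is $y_0\in K$ with $\|y_0\|_\infty<\rho$ and $\langle x^*,y_0-x\rangle\le0$. Indeed, take $y_0=x$ if $\|x\|_\infty<\rho$, and use (A) otherwise. For $y\in K$ and small $\lambda>0$, the point $y_0+\lambda(y-y_0)$ lies in $D$. Therefore

$$0\le(1-\lambda)\langle x^*,y_0-x\rangle+\lambda\langle x^*,y-x\rangle\le\lambda\langle x^*,y-x\rangle,$$

and $x\in\mathrm{SOL}(F,K)$. □

*Remark 4.7.* For $m=1$, Theorem 4.4(i) is the Browder–Hartman–Stampacchia theorem for monotone mappings [3, 4]. For general $m$, it covers monotone mappings and $P$ mappings at once. We do not know whether every separately upper hemicontinuous $P_0$ mapping on a bounded product set has a solution of the unregularized problem. By Theorems 4.4 and 4.5, a finite-dimensional counterexample could be neither column sufficient nor semialgebraic.
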